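# Depth $L$ vs. Depth $L+1$: The Cost of Strong Lottery Tickets Without an Extra Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) concerns the approximation of a target network by deleting weights from a random one. Logarithmic overparameterization is known to suffice when the random network has one more layer than the target. When the depths are equal, the known upper bounds on the width are exponential in the target width $n$, and the known lower bounds are about linear. We show that the extra layer cannot be removed, and we determine the cost of doing without it at depth two. For Gaussian weights and targets with layers of spectral norm at most one, the width $N$ required for accuracy $\varepsilon$ satisfies
$$\log N=\widetilde\Theta\big(\min\{n,\ n^{1/5}\varepsilon^{-8/5}\}\big).$$
At constant accuracy, removing one layer therefore raises the width from $O(n\log n)$ to $\exp(\widetilde\Theta(n^{1/5}))$. The upper bound holds at every fixed depth. At every fixed depth we also give targets that require width polynomial in $1/\varepsilon$, whereas $O(\log^2(1/\varepsilon))$ suffices with the extra layer.

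## 1 Introduction

A large neural network with random weights has a vast number of subnetworks, and some of them compute useful functions. Following the lottery ticket experiments of Frankle and Carbin (2019), Ramanujan et al. (2020) found accurate subnetworks whose weights had never been trained. Their conjecture that such subnetworks exist is now called the *Strong Lottery Ticket Hypothesis* (SLTH). They supported it with an argument in which the random network is a wider version of the target, with the same depth.

The efficient proofs of the SLTH all use a deeper random network. Malach et al. (2020) handle a target of depth $L$ with depth $2L$ and polynomial width. Orseau et al. (2020) and Pensia et al. (2020) make the dependence on the accuracy logarithmic. Burkholz (2022) keeps the logarithmic overparameterization and lowers the depth to $L+1$. The remaining extra layer makes many copies of each input, so that each target weight can be assembled as a subset sum of random weights.

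Much less is known at depth exactly $L$. One can wait for a random neuron to fall close to each target neuron. For dense targets of width $n$ and fixed depth, this takes width $\exp(O(n\log(n/\varepsilon)))$ (Fischer and Burkholz, 2022). The lower bound of Pensia et al. (2020), obtained by counting subnetworks, is only $\Omega(n\log(1/\varepsilon))$. Burkholz (2022) explains why her construction needs the extra layer, but we know of no proof that every construction does. This leaves two questions: *is the last extra layer necessary? If so, how much width does it take to replace it?*

Our starting point is an idea that Ferré et al. (2026) introduced for a different problem, the approximation of one ReLU by *neuron* pruning. They restrict the network to inputs supported on disjoint pairs of coordinates. On each pair, approximation forces some unit to have its breakpoint aligned with that of the target. Weight pruning is harder to control, because a unit can be pruned in $2^n$ ways, and deleting suitable weights correlates it strongly with a given direction. We show that, for suitable targets, a unit aligned in this way must also be very sensitive to directions that the target ignores.

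**Our Contribution.** Let $\Lambda=\min\{n,n^{1/5}\varepsilon^{-8/5}\}$. We prove that some targets of depth two and width $n$ require width $e^{\Omega(\Lambda)}$ at depth two (Theorem 1). Without the extra layer, the SLTH therefore fails even for polynomial overparameterization and constant accuracy.

We then prove that width $e^{O(\Lambda\log(n/\varepsilon))}$ suffices at every fixed depth (Theorem 2). Both exponents in $\Lambda$ are thus optimal at depth two. To our knowledge, this is also the first bound for dense targets at equal depth that is subexponential in $n$.

Finally, we show that at every depth the extra layer is necessary for a polylogarithmic dependence on $1/\varepsilon$ (Theorem 3). This holds for every weight distribution, even if all biases and all layers after the first are trained.

## 2 Related Work

The constructions of Pensia et al. (2020) and Burkholz (2022) rest on the random subset sum theorem of Lueker (1998). Recent refinements, such as the treatment of quantized weights by Kumar and Natale (2026), also use additional layers. The counting bound of Pensia et al. (2020), stated for vector-valued targets, depends only on the number of random parameters. It cannot show a superpolynomial gap between two depths.

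Lower bounds for random features (Yehudai and Shamir, 2019) and for neuron pruning (Ferré et al., 2026) assume that the incoming weights of each unit stay intact. Weight pruning chooses among $N2^n$ features after seeing the target, so these results do not cover it. For Theorem 1 we combine the alignment idea of Ferré et al. with the fact that the Fourier transform of a single unit is supported on a line. Eldan and Shamir (2016) used that fact to separate depths two and three.

The proof of Theorem 2 writes a neuron as an average of random neurons and then samples, as in Barron (1993). It keeps many copies of every neuron, as in Burkholz (2022). Its main step undoes the effect of deleted coordinates by complex analysis, an approach familiar from population recovery (Moitra and Saks, 2013). The distributions that make this step work are built from the linear fractional laws of branching process theory (Athreya and Ney, 1972).

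Theorem 3 is related to the depth hierarchy of Safran (2026), which builds on the layer-collapse argument of Safran et al. (2024). We follow his scheme of placing exponentially many small copies of a hard function so that each hyperplane meets few of them. His copies have size $2^{-O(d^3)}$ in dimension $d$. A bound polynomial in $1/\varepsilon$ calls for size $2^{-O(d)}$, so we use a different placement.

## 3 Preliminaries and Setup

We write $\sigma(t)=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive universal constants that may change from line to line. Constants with subscripts are fixed.

The targets are those of Pensia et al. (2020), with one output. The class $\mathcal F(n,L)$ consists of the functions
$$f(\mathbf x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\mathbf x)),$$
where $W_1,\dots,W_{L-1}\in\mathbb R^{n\times n}$, $W_L\in\mathbb R^{1\times n}$, and $\|W_\ell\|\le1$ for all $\ell$. The *random network of depth $L$ and width $N$* has the same form, with $N$ units in each hidden layer and independent $\mathcal N(0,1)$ weights. A *subnetwork* is obtained by setting any set of weights to zero. Likewise, $\mathbf v$ is a *pruning* of a vector $\mathbf w$ if $v_l\in\{0,w_l\}$ for every $l$.

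**Definition 1** ($\varepsilon$-approximation). A function $g$ *$\varepsilon$-approximates* $f$ if $|g(\mathbf x)-f(\mathbf x)|\le\varepsilon$ whenever $\|\mathbf x\|\le1$.

For networks without biases, this is equivalent to $|g(\mathbf x)-f(\mathbf x)|\le\varepsilon\|\mathbf x\|$ for all $\mathbf x$. Throughout,
$$\Lambda=\min\{n,\ n^{1/5}\varepsilon^{-8/5}\}.$$
The second term attains the minimum exactly when $\varepsilon\ge n^{-1/2}$.

Let $\Phi$ be the probability density proportional to $(\sin(t/4)/t)^4$. It is even and has finite variance. Its characteristic function $\widehat\Phi$ is a normalized fourfold convolution of the indicator of $[-1/4,1/4]$. Hence
$$0\le\widehat\Phi\le1,\qquad \widehat\Phi(r)>0\iff|r|<1,\qquad 1-\widehat\Phi(r)\le Cr^2. \tag{1}$$

## 4 Main Results

We first record what one extra layer achieves. The construction is due to Burkholz (2022). Appendix D verifies it in our normalization.

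**Proposition 1.** *Let $L\ge2$, $f\in\mathcal F(n,L)$ and $\varepsilon,\delta\in(0,1/2)$. If $N\ge Cn\big(L\log(2nL)+\log\frac1{\varepsilon\delta}\big)$, then with probability at least $1-\delta$ the random network of depth $L+1$ and width $N$ has a subnetwork that $\varepsilon$-approximates $f$.*

Without that layer, no polynomial width is enough.

**Theorem 1.** *There are universal constants $c_0,\varepsilon_0,n_0>0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, some $f\in\mathcal F(n,2)$ has the following property. If*
$$N\le e^{c_0\Lambda},$$
*then with probability at least $1-5e^{-c_0\Lambda}$ no subnetwork of the random network of depth $2$ and width $N$ $\varepsilon$-approximates $f$.*

*Proof Idea.* Write $N=e^K$. Each target neuron adds one input coordinate to one dense linear form. The neurons therefore act on mutually orthogonal planes, and on each plane we use a test that detects only units whose breakpoints are roughly aligned with the target's.

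No random weight exceeds $O(\sqrt K)$, so an aligned unit has a component of size $O(\sqrt K)$ along the dense form. We show that such a component is at most an $O((K/n)^{1/8})$ fraction of the unit's length in the directions that the target ignores. Noise in those directions then damps the unit by a factor $\exp(-c\varepsilon^{-2}(n/K)^{1/4})$. The $e^K$ units can compensate only if $K\ge c\Lambda$. The full proof is in Section 5. $\square$

The proof applies unchanged to weights uniform on $[-1,1]$. For Gaussian weights, the next theorem shows that the exponent is correct.

**Theorem 2.** *Let $L\ge2$, $f\in\mathcal F(n,L)$ and $\varepsilon,\delta\in(0,1/2)$. If*
$$N\ge\big(L\log(2/\delta)\big)^C\,e^{C\Lambda\log(2n/\varepsilon)},$$
*then with probability at least $1-\delta$ the random network of depth $L$ and width $N$ has a subnetwork that $\varepsilon$-approximates $f$.*

The proof is in Appendix B. Pruning produces noisy versions of a target neuron, and a signed combination of several noise levels cancels most of the noise.

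Let $N^\star(n,\varepsilon)$ be the least width at depth two for which each $f\in\mathcal F(n,2)$ is $\varepsilon$-approximated by a subnetwork with probability at least $1/2$. For $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, the two theorems give
$$c\,\Lambda\ \le\ \log N^\star(n,\varepsilon)\ \le\ C\,\Lambda\log(n/\varepsilon).$$

Our last result, proved in Appendix C, is a lower bound at every depth.

**Theorem 3.** *There are universal constants $c,C,n_0>0$ such that the following holds. Let $n\ge n_0$, $L\ge2$, $\varepsilon=2^{-CnL}$ and*
$$N\le2^{cn}=\varepsilon^{-c/(CL)}.$$
*Let $A$ be a random $N\times n$ matrix with any distribution. Consider the networks of depth $L$ and width $N$ whose $j$-th first-layer weight vector is a real multiple of a pruning of row $j$ of $A$, for every $j$. Their biases and later weights are arbitrary. Then there is an $f\in\mathcal F(n,L)$ such that, with probability at least $1-2^{-cn}$, none of these networks $\varepsilon$-approximates $f$.*

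For fixed $L$, Proposition 1 approximates the same targets with width $O(\log^2(1/\varepsilon))$.

## 5 Proof of Theorem 1

The two lemmas of this section are proved in Appendix A.

If $\varepsilon<n^{-1/2}$, replace it by $n^{-1/2}$. This leaves $\Lambda$ unchanged and strengthens the claim. We may thus assume $\Lambda=n^{1/5}\varepsilon^{-8/5}\le n$. Put
$$m=\lfloor n/3\rfloor,\qquad K=c_0\Lambda,\qquad \tau=(K/m)^{1/4},$$
where $c_0\le1/64$ will be chosen in Section 5.4. Since $K\ge c_0n^{1/5}$, taking $n_0$ large ensures
$$m\ge n/4,\qquad K\le m/16,\qquad \tau m\ge K,\qquad n\le e^K. \tag{2}$$
It is enough to treat $N=\lfloor e^K\rfloor$.

### 5.1 A target on orthogonal planes

We use inputs $(\mathbf x',\mathbf x'')\in\mathbb R^m\times\mathbb R^{2m}$ and set any remaining coordinates to zero. Weight vectors are split in the same way. Let $\mathbf h_1,\dots,\mathbf h_m$ be a uniformly random orthonormal family in $\mathbb R^{2m}$, independent of the network. We will fix it at the end. Let $P$ be the projection onto the orthogonal complement of its span. Define
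$$f(\mathbf x',\mathbf x'')=\frac1{\sqrt m}\sum_{i=1}^m\sigma\Big(\frac{x'_i+\langle\mathbf h_i,\mathbf x''\rangle}{\sqrt2}\Big).$$
The hidden weight vectors are orthonormal and the output vector has norm one. After padding with zeros, $f\in\mathcal F(n,2)$. The function $f$ does not depend on $P\mathbf x''$.

### 5.2 A test for aligned breakpoints

Consider the functions
$$\nu_\pm(s,t)=\Phi(s)\Phi(t)\big(1\pm\cos(2s+2t)\big).$$
They are probability densities on $\mathbb R^2$ because $\widehat\Phi(2)=0$. For $Z\sim\mathcal N(0,1)$, define
$$J(p,q,b,\rho)=\iint\mathbb E\,\sigma(ps+qt+b+\rho Z)\,(\nu_+-\nu_-)(s,t)\,ds\,dt.$$
This is the response to our test of a unit with slopes $p,q$, offset $b$ and noise level $\rho$.

**Lemma 1** (Only aligned units with little noise respond). *The constant $\kappa=-J(1,1,0,0)$ is positive. Moreover, $J(p,q,b,\rho)=0$ unless $0<|q|\le3|p|$, and in that case*
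$$|J(p,q,b,\rho)|\le|q|\,e^{-\rho^2/(2q^2)}.$$

### 5.3 Union bound over all prunings

Let $\mathbf w_j$ and $\alpha_j$ be the incoming and outgoing weights of hidden unit $j$.

**Lemma 2** (Aligned prunings are noisy). *There is a universal constant $C_1$, independent of $c_0$, such that both statements below hold with probability at least $1-5e^{-K}$ over the network and the $\mathbf h_i$.*

*(a) $\sum_j|\alpha_j|\,\|\mathbf w_j\|\le e^{3K}$.*

*(b) For all $i,j$ and every pruning $(\mathbf v',\mathbf v'')$ of $(\mathbf w'_j,\mathbf w''_j)$,*
$$|\langle\mathbf v'',\mathbf h_i\rangle|\le3|v'_i|\quad\Longrightarrow\quad|\langle\mathbf v'',\mathbf h_i\rangle|\le C_1\sqrt\tau\,\|P\mathbf v''\|.$$

By averaging, we can fix $\mathbf h_1,\dots,\mathbf h_m$ so that (a) and (b) hold with probability at least $1-5e^{-K}$ over the network alone. This fixes $f$. From now on we work with a network satisfying (a) and (b).

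### 5.4 Combining the planes

Suppose that a subnetwork $g$ $\varepsilon$-approximates $f$. Let $\eta=C_2\varepsilon$ for a large universal constant $C_2$, and put $\varepsilon_0=1/C_2$, so that $\eta\le1$. Define the random inputs
$$\mathbf X^\pm=\Big(\eta\,(s_1,\dots,s_m),\ \ \eta\sum_{i=1}^mt_i\mathbf h_i+P\mathbf Z\Big),$$
where $\mathbf Z\sim\mathcal N(0,I_{2m})$ and the pairs $(s_i,t_i)\sim\nu_\pm$ are all independent. Since $\nu_\pm(s,t)\le2\Phi(s)\Phi(t)$, we have $\mathbb E\|\mathbf X^\pm\|\le C\sqrt m$, with $C$ independent of $C_2$.

On these inputs the target equals $\eta(2m)^{-1/2}\sum_i\sigma(s_i+t_i)$. By Lemma 1, its two expectations differ by $\eta\kappa\sqrt{m/2}$. Hence, for $C_2$ large enough,
$$|\mathbb Eg(\mathbf X^+)-\mathbb Eg(\mathbf X^-)|\ \ge\ \eta\kappa\sqrt{m/2}-2C\varepsilon\sqrt m\ \ge\ \eta\kappa/2. \tag{3}$$

To bound the same difference from above, change the laws of the pairs from $\nu_-$ to $\nu_+$ one at a time. Consider step $i$ and a unit $j$ with pruned weights $(\mathbf v',\mathbf v'')$. Conditionally on the other pairs, the expected output of the unit changes by $J(p,q,b,\rho)$, where
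$$p=\eta v'_i,\qquad q=\eta\langle\mathbf v'',\mathbf h_i\rangle,\qquad\rho=\|P\mathbf v''\|,$$
and $b$ depends on the other pairs. By Lemma 1, the change is zero unless $0<|q|\le3|p|$. In that case Lemma 2(b) gives $\rho/|q|\ge1/(C_1\eta\sqrt\tau)$. We also have $|q|\le\eta\|\mathbf w_j\|$. Summing over $i$ and $j$, and using Lemma 2(a) and (2), we obtain
$$|\mathbb Eg(\mathbf X^+)-\mathbb Eg(\mathbf X^-)|\le\eta\,e^{4K}\exp\Big(-\frac1{2C_1^2\eta^2\tau}\Big). \tag{4}$$

Since $\Lambda^{5/4}=n^{1/4}\varepsilon^{-2}$,
$$\frac1{\eta^2\tau}=\frac{m^{1/4}}{C_2^2\varepsilon^2K^{1/4}}\ge\frac{\Lambda^{5/4}}{2C_2^2K^{1/4}}=\frac{K}{2C_2^2c_0^{5/4}}.$$
Choose $c_0$ so small that the last exponential in (4) is at most $e^{-5K}$. Then (3) and (4) give $\kappa/2\le e^{-K}\le1/n$, which is false for large $n$. This proves Theorem 1. $\square$

## 6 Conclusion and Future Work

Depth $L+1$ is optimal for the SLTH with logarithmic overparameterization, for every $L\ge2$. At depth two, the logarithm of the width needed without the extra layer is $\min\{n,n^{1/5}\varepsilon^{-8/5}\}$, up to a factor $O(\log(n/\varepsilon))$.

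We do not know whether this logarithmic factor is necessary. For $L\ge3$, our lower bound uses exponentially small $\varepsilon$, and the case of constant accuracy remains open. By Proposition 1, a superpolynomial bound there would separate depths $L$ and $L-1$ for norm-bounded networks at constant accuracy. Vardi and Shamir (2020) describe barriers to related separations. It would also be interesting to find the optimal exponent for other weight distributions.

## A Omitted Proofs

*Proof of Lemma 1.* Let $\mu=\nu_+-\nu_-$. It has total mass zero and is invariant under $(s,t)\mapsto(-s,-t)$, so it integrates every affine function to zero. Its Fourier transform is
$$\widehat\mu(\xi_1,\xi_2)=\widehat\Phi(\xi_1-2)\widehat\Phi(\xi_2-2)+\widehat\Phi(\xi_1+2)\widehat\Phi(\xi_2+2).$$
By (1), it takes values in $[0,1]$ and vanishes unless $|\xi_1|$ and $|\xi_2|$ both lie in $(1,3)$.

We use the identity
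$$\sigma(r)=\frac r2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\xi r}{\xi^2}\,d\xi.$$
The densities $\nu_\pm$ have finite first moments, so applying Tonelli's theorem to each of them gives
$$J(p,q,b,\rho)=-\frac1{2\pi}\int_{\mathbb R}\cos(\xi b)\,e^{-\rho^2\xi^2/2}\,\widehat\mu(p\xi,q\xi)\,\frac{d\xi}{\xi^2}.$$
For $(p,q,b,\rho)=(1,1,0,0)$ the integral is positive, so $\kappa>0$. In general the integrand vanishes identically unless $0<|q|\le3|p|$, and it is supported on $|\xi|\ge1/|q|$. The bound follows from $\int_{|\xi|\ge1/|q|}\xi^{-2}d\xi=2|q|$. $\square$

*Proof of Lemma 2.* Multiplying each $\mathbf h_i$ by an independent radius, write $\mathbf h_i=\mathbf g_i/\|\mathbf g_i\|$ with $\mathbf g_i\sim\mathcal N(0,I_{2m})$. Let $\theta=1/(8e^2)$ and
$$S_{ij}=\{l:\ |w''_{j,l}|\le\tau|g_{i,l}|\}.$$
Using (2), we show that each of five events fails with probability at most $e^{-K}$.

1. *Statement (a) holds.* The sum has expectation at most $N\sqrt n\le e^{2K}$. Apply Markov's inequality.

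2. *All first-layer weights have magnitude at most $3\sqrt K$.* The failure probability is at most $2Nne^{-9K/2}\le e^{-K}$.

3. *Every pruning $\mathbf v''$ of every $\mathbf w''_j$ satisfies $\|P\mathbf v''\|\ge\theta\|\mathbf v''\|$.* For fixed $\mathbf v''\ne0$, the ratio $\|P\mathbf v''\|^2/\|\mathbf v''\|^2$ is distributed as $X/(X+Y)$, where $X,Y$ are independent $\chi^2_m$ variables. The probability that it is below $\theta^2$ is at most
$$\mathbb E\exp\Big(\frac{\theta^2Y-(1-\theta^2)X}{4\theta^2}\Big)=\Big(\frac{4\theta^2}{1+\theta^2}\Big)^{m/2}\le(2\theta)^m.$$
There are at most $N4^m$ prunings, and $N(8\theta)^m\le e^{K-2m}\le e^{-K}$.

4. *$\|\mathbf g_i\|^2\ge m$ for all $i$.* By the lower tail bound for $\chi^2_{2m}$, this fails with probability at most $me^{-m/8}\le e^{-K}$.

5. *$\sum_{l\in S_{ij}}g_{i,l}^2\le28\tau m$ for all $i,j$.* For fixed $i,j$, this is a sum of $2m$ independent copies of $U=g^2\mathbf 1\{|w|\le\tau|g|\}$. Since $\Pr(|w|\le r)\le r$,
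$$\mathbb Ee^{U/4}\le1+\tau\,\mathbb E\big[|g|e^{g^2/4}\big]\le1+2\tau.$$
The sum therefore exceeds $28\tau m$ with probability at most $e^{4\tau m-7\tau m}\le e^{-3K}$. There are at most $e^{2K}$ pairs $(i,j)$.

Assume that all five events hold, and let $(\mathbf v',\mathbf v'')$ satisfy the hypothesis of (b). If $l\notin S_{ij}$ and $v''_l\ne0$, then $|g_{i,l}|\le|v''_l|/\tau$. Applying Cauchy–Schwarz on $S_{ij}$, we get
$$|\langle\mathbf v'',\mathbf h_i\rangle|\le\frac1{\sqrt m}\sum_l|v''_l|\,|g_{i,l}|\le\sqrt{28\tau}\,\|\mathbf v''\|+\frac{\|\mathbf v''\|^2}{\tau\sqrt m}.$$
If $\|\mathbf v''\|\le\sqrt{K/\tau}$, the last term is at most $\sqrt\tau\|\mathbf v''\|$, because $\sqrt{K/m}=\tau^2$. If $\|\mathbf v''\|>\sqrt{K/\tau}$, the hypothesis and event 2 give
$$|\langle\mathbf v'',\mathbf h_i\rangle|\le9\sqrt K\le9\sqrt\tau\,\|\mathbf v''\|.$$
In both cases $|\langle\mathbf v'',\mathbf h_i\rangle|\le9\sqrt\tau\|\mathbf v''\|$. Event 3 now yields (b) with $C_1=9/\theta$. $\square$

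## B Proof of Theorem 2

**Definition 2** (Pruning rule). A *rule of cost $B$* is a randomized map that takes $\mathbf w\sim\mathcal N(0,I_n)$ to a pruning $\mathbf v$ of $\mathbf w$ and a coefficient $\beta\in[-B,B]$. Its *mean* is the function $\mathbf x\mapsto\mathbb E[\beta\,\sigma(\langle\mathbf v,\mathbf x\rangle)]$.

A linear combination, with coefficients $b_j$, of means of rules of cost $B$ is the mean of a rule of cost $B\sum_j|b_j|$. Indeed, choose rule $j$ with probability proportional to $|b_j|$ and multiply its coefficient by $\operatorname{sign}(b_j)\sum_k|b_k|$.

**Lemma 3** (A layer as an average of prunings). *Let $W\in\mathbb R^{n\times n}$ with $\|W\|\le1$, and let $\varepsilon\in(0,1/2)$. There are $n$ rules of cost $(2n/\varepsilon)^{C\Lambda}$ whose vector of means $\mathbf H$ satisfies $\|\mathbf H(\mathbf x)-\sigma(W\mathbf x)\|\le\varepsilon/2$ for all unit vectors $\mathbf x$.*

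We prove Lemma 3 in Sections B.1 and B.2. Section B.3 turns the rules into a subnetwork.

### B.1 An analytic family of noisy weights

Fix a large universal constant $C_0\ge1$. For $a\ne0$ and $z>0$, put
$$T=\max\{1,|a|^{-1/4}\},\qquad\lambda=C_0T^2z.$$
Let $M$ have the linear fractional law
$$\Pr(M=0)=\frac\lambda{1+\lambda},\qquad\Pr(M=j)=\frac{\lambda^{j-1}}{(1+\lambda)^{j+1}}\quad(j\ge1).$$
With an independent $Z\sim\mathcal N(0,1)$, define $V(z)=a\big(M+\sqrt{zM}\,Z\big)$. Let $\gamma$ denote the standard Gaussian density.

**Lemma 4** (Properties of the family).

*(a) $V(z)$ has mean $a$ and variance at most $3C_0za^2T^2$.*

*(b) For each real $y$, the function $z\mapsto\mathbb Ee^{\mathrm iyV(z)}$ extends analytically to $\operatorname{Re}z>0$, with modulus at most $1$.*

*(c) For $z\in[1,2]$, the law of $V(z)$ consists of an atom at $0$ and a density $\psi$, and $\psi(v)\le e^{Ca^2}\gamma(v)$ whenever $|v-a|\le T$.*

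*Proof.* Summing a geometric series gives
$$\mathbb Er^M=1-\frac{1-r}{1+\lambda(1-r)}\qquad(|r|\le1). \tag{5}$$
Thus $M$ has mean $1$ and variance $2\lambda$. So $V(z)$ has mean $a$ and variance $a^2(2\lambda+z)$, which proves (a).

The characteristic function in (b) is (5) evaluated at $r=\exp(\mathrm iay-za^2y^2/2)$. For $y=0$ it equals $1$. For $y\ne0$ and $\operatorname{Re}z>0$ we have $|r|<1$, and (5) equals $1-1/\omega$ with $\omega=(1-r)^{-1}+\lambda$. Since $\operatorname{Re}(1-r)^{-1}\ge1/2$ and $\operatorname{Re}\lambda>0$, we have $\operatorname{Re}\omega\ge1/2$. Hence $\omega\ne0$ and $|\omega-1|\le|\omega|$, which proves (b).

For (c), note that $\lambda\ge1$ and $\Pr(M=j)\le\lambda^{-2}e^{-j/(2\lambda)}$ for $j\ge1$. For real $t$, the triangle and AM–GM inequalities give
$$\frac{|t|}{8\lambda}\le\frac j{8\lambda}+\frac j{32\lambda^2}+\frac{(t-j)^2}{8j}\le\frac j{2\lambda}+\frac{(t-j)^2}{8j}.$$
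The density of $V(z)/a$ at $t$ is therefore at most
$$\sum_{j\ge1}\frac{e^{-j/(2\lambda)}}{\lambda^2\sqrt j}\,e^{-(t-j)^2/(4j)}\le\frac{e^{-|t|/(8\lambda)}}{\lambda^2}\sum_{j\ge1}\frac{e^{-(t-j)^2/(8j)}}{\sqrt j}.$$
The last sum is bounded by an absolute constant. The terms with $|t-j|\ge j/2$ contribute at most $\sum_je^{-j/32}$. The other terms have $2t/3<j<2t$, so they occur only if $t>1/2$, and they contribute $O(t^{-1/2}(1+\sqrt t))$.

Since $\lambda^2|a|\ge C_0^2$, a large enough $C_0$ gives
$$\psi(v)\le(2\pi)^{-1/2}\exp\Big(-\frac{|v|}{16C_0T^2|a|}\Big).$$
Now let $|v-a|\le T$. If $T\ge16C_0$, then $|a|=T^{-4}$ and $|v|\le2T$. Hence $|v|T^2/(16C_0)\ge|v|T\ge v^2/2$, and $\psi(v)\le\gamma(v)$. If $T<16C_0$, then $|a|>(16C_0)^{-4}$. Hence $|v|\le C|a|$, and $\psi(v)\le e^{v^2/2}\gamma(v)\le e^{Ca^2}\gamma(v)$. $\square$

Part (c) will let us realize the noise levels $z\in[1,2]$ by pruning. Part (b) lets us pass from these to a small noise level.

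**Lemma 5** (Extrapolation). *Let $0<z_*\le1/2$, let $D\ge1$ be an integer, and put $z_j=1+j/D$. There are reals $b_1,\dots,b_D$ with $\sum_j|b_j|\le e^{CD}$ such that every analytic function $\Psi$ on $\operatorname{Re}z>0$ with $|\Psi|\le R$ satisfies*
$$\Big|\Psi(z_*)-\sum_{j=1}^Db_j\Psi(z_j)\Big|\le R\,e^{-Dz_*/2}.$$

*Proof.* By considering $\Psi(z+s)$ and letting $s\downarrow0$, we may assume that $\Psi$ is analytic on the closed half-plane. Let $G(z)=\prod_{j=1}^D(z-z_j)/(z+z_j)$. Integrate
$$\frac{\Psi(z)}{G(z)}\cdot\frac{2z_*}{z^2-z_*^2}$$
around large half-discs in the right half-plane. The contribution of the arc tends to zero. On the imaginary axis $|G|=1$, and the modulus of the second factor has integral $2\pi$. The residue theorem gives
$$\Big|\frac{\Psi(z_*)}{G(z_*)}+\sum_j\frac{2z_*\Psi(z_j)}{G'(z_j)(z_j^2-z_*^2)}\Big|\le R.$$
Set $b_j=-2z_*G(z_*)/\big(G'(z_j)(z_j^2-z_*^2)\big)$. Both claims follow from
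$$|G(z_*)|\le(1-z_*/2)^D,\qquad|G'(z_j)|\ge\frac{(j-1)!\,(D-j)!}{D^{D-1}4^D}\ge(8e)^{-D}.\qquad\square$$

### B.2 Proof of Lemma 3

Suppose first that $\varepsilon<n^{-1/2}$, so that $\Lambda=n$. The ball of radius $\varepsilon/(2\sqrt n)$ around a row of $W$ contains a cube of side $\varepsilon/n$. Its Gaussian measure $p$ is thus at least $(\varepsilon/2n)^{Cn}$. Take $\mathbf v=\mathbf w$, with $\beta=1/p$ inside the ball and $\beta=0$ outside. Each row then has error at most $\varepsilon/(2\sqrt n)$, as required.

Now let $\varepsilon\ge n^{-1/2}$, so that $\Lambda=n^{1/5}\varepsilon^{-8/5}\ge\varepsilon^{-2}$. Put $K=C_3\Lambda$ for a large constant $C_3$. Replace by zero all entries of $W$ of magnitude below $\varepsilon/(4n)$. This changes $\sigma(W\mathbf x)$ by at most $\varepsilon/4$, and all rows and columns still have norm at most $1$. We keep the name $W$ for the new matrix.

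Fix a row $\mathbf u$ and let $\mathbf a=\sqrt K\,\mathbf u$. Let $\mathbf V(z)$ have independent coordinates, defined from the $a_l$ as in Section B.1, with parameters $T_l$. Coordinates with $a_l=0$ are always deleted and are omitted below. Define
$$\chi(\mathbf v)=\prod_l\widehat\Phi\Big(\frac{v_l-a_l}{T_l}\Big),\qquad\Psi_{\mathbf x}(z)=\mathbb E\big[\chi(\mathbf V(z))\,\sigma(\langle\mathbf V(z),\mathbf x\rangle)\big].$$

**Step 1: for $z\in[1,2]$, the map $\mathbf x\mapsto\Psi_{\mathbf x}(z)$ is the mean of a rule of cost $e^{CK}$.** Multiply the law of $V_l(z)$ by $e^{-Ca_l^2}\widehat\Phi((v-a_l)/T_l)$, with the constant of Lemma 4(c). The resulting measure has total mass at most $1$. It consists of an atom of some mass $p_l$ at zero and a density $\psi_l\le\gamma$.

Independently for each $l$, keep $w_l$ with probability $\psi_l(w_l)/\gamma(w_l)$. Put $\beta_l=1$ if it is kept, and $\beta_l=p_l/(1-\int\psi_l)\le1$ otherwise. The law of the pruned coordinate, weighted by $\beta_l$, is exactly the measure above. The coefficient $\beta=e^{C\|\mathbf a\|^2}\prod_l\beta_l$ gives the required rule, since $\|\mathbf a\|^2\le K$.

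**Step 2: for unit $\mathbf x$, the function $\Psi_{\mathbf x}$ extends analytically to $\operatorname{Re}z>0$, with a polynomial bound.** On the support of $\chi$ we have
$$|\langle\mathbf v,\mathbf x\rangle|\le R:=\sqrt K+\sqrt n\,(4n/\varepsilon)^{1/4}.$$
Let $S_0$ have the Fejér distribution, whose characteristic function is $\max\{0,1-|t|\}$. Then $\sigma(r)=R\,\mathbb Ee^{\mathrm iS_0(r-R)/R}$ for $|r|\le R$. With independent $S_l\sim\Phi$, we obtain
$$\Psi_{\mathbf x}(z)=R\ \mathbb E_S\Big[e^{-\mathrm iS_0}\prod_le^{-\mathrm iS_la_l/T_l}\ \mathbb E_V\,e^{\mathrm i(S_0x_l/R+S_l/T_l)V_l(z)}\Big].$$
By Lemma 4(b), the right side is analytic on the half-plane and bounded there by $R$.

**Step 3: a small noise level approximates the neuron.** Let $z_*=c_1/K$ and $p_*=\mathbb E\chi(\mathbf V(z_*))$. By (1) and Lemma 4(a),
$$p_*\ge1-C\sum_l\frac{\operatorname{Var}V_l(z_*)}{T_l^2}\ge1-Cz_*K\ge\frac12$$
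for a small universal constant $c_1\le1/2$. Since $0\le\chi\le1$ and $\sigma$ is $1$-Lipschitz,
$$\Big|\frac{\Psi_{\mathbf x}(z_*)}{p_*\sqrt K}-\sigma(\langle\mathbf u,\mathbf x\rangle)\Big|^2\le\frac4K\sum_lx_l^2\operatorname{Var}V_l(z_*)\le C\sum_lx_l^2\Big(\frac{u_l^2}K+\frac{|u_l|^{3/2}}{K^{5/4}}\Big).$$
Here we used $a_l^2T_l^2\le a_l^2+|a_l|^{3/2}$.

Sum this inequality over the rows. Each column satisfies $\sum_iW_{il}^2\le1$, and hence $\sum_i|W_{il}|^{3/2}\le n^{1/4}$ by Hölder's inequality. The total squared error is at most
$$C\big(K^{-1}+n^{1/4}K^{-5/4}\big)\le\varepsilon^2/64$$
when $C_3$ is large.

**Step 4: extrapolation.** Apply Lemma 5 with
$$D=\big\lceil(2/z_*)\log(16R\sqrt n/\varepsilon)\big\rceil\le C\Lambda\log(2n/\varepsilon).$$
For the row $\mathbf u$, take the function $(p_*\sqrt K)^{-1}\sum_jb_j\Psi_{\mathbf x}(z_j)$. Neither $p_*$ nor the $b_j$ depend on $\mathbf x$. By Step 1, this function is the mean of a rule of cost $2e^{CD+CK}\le(2n/\varepsilon)^{C\Lambda}$. By Step 2, it is within $\varepsilon/(8\sqrt n)$ of $\Psi_{\mathbf x}(z_*)/(p_*\sqrt K)$. The total Euclidean error over all rows is at most $\varepsilon/4+\varepsilon/8+\varepsilon/8=\varepsilon/2$. $\square$

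### B.3 From rules to a subnetwork

Apply Lemma 3 to $W_1$, and let $B=(2n/\varepsilon)^{C\Lambda}$ be the cost. After discarding fewer than $n$ units per layer, we may assume $N=nm$. Split each hidden layer into $n$ blocks of $m$ units, and regard the output as a single block. The hypothesis of Theorem 2 lets us assume that $m$ exceeds any fixed power of $2nLB\log(2/\delta)/\varepsilon$.

**Pruning a weight to a given mean.** Let $|t|\le1/10$. Choose $r\in[-1,1]$, with the sign of $t$, such that $\int_0^{|r|}s\gamma(s)\,ds=|t|$. This is possible because the integral exceeds $0.15$ at $|r|=1$. Moreover $r^2\le2|t|/\gamma(1)\le9|t|$. Keep a Gaussian weight exactly when it lies between $0$ and $r$. The pruned weight $\widetilde\alpha$ satisfies
$$\mathbb E\widetilde\alpha=t,\qquad|\widetilde\alpha|\le3|t|^{1/2}\le1,\qquad\mathbb E\widetilde\alpha^2\le3|t|^{3/2}. \tag{6}$$

**The subnetwork.** In the first layer, apply rule $i$ independently to every unit $j$ of block $i$. This prunes its incoming weights and assigns it a number $\beta_j$. For units in later hidden layers, put $\beta_j=1$. Prune each edge from unit $j$ in block $i$ of layer $\ell$ to a unit in block $k$ of layer $\ell+1$ as above, with
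$$t=(W_{\ell+1})_{ki}\,\beta_j/m.$$
Note that $|t|\le B/m\le1/10$. The numbers $\beta_j$ only guide the choice of the deleted weights, so the result $g$ is a subnetwork.

**The error at one input.** Let $\mathcal E$ be the event that all first-layer weight vectors have norm at most $m^{1/8}$. It fails with probability at most $2nNe^{-m^{1/4}/(2n)}$. Put
$$\eta=\frac\varepsilon{4L\sqrt n},\qquad p=2\exp\Big(-\frac{c\,\eta^2m^{1/4}}{nB^2}\Big).$$
Fix a unit vector $\mathbf x$, and let $y_j$ be the output of unit $j$. Let $\bar{\mathbf y}^\ell\in\mathbb R^n$ list the averages of $\beta_jy_j$ over the blocks of layer $\ell$.

In block $i$ of the first layer, the variables $\beta_jy_j$ are independent with mean $H_i(\mathbf x)$. Their magnitudes are at most $B\|\mathbf w_j\|$, so they are sub-Gaussian with parameter $CB\sqrt n$. Hence $|\bar y^1_i-H_i(\mathbf x)|\le\eta$, except with probability $p$.

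Next condition on the first $\ell$ layers, and suppose that all outputs of layer $\ell$ are at most $m^{1/8}$. For $\ell=1$ this holds on $\mathcal E$. The pre-activation of a unit in block $k$ of the next layer is a sum of independent terms, with total mean $(W_{\ell+1}\bar{\mathbf y}^\ell)_k$. By (6), each term has magnitude at most $3\sqrt B\,m^{-3/8}$, and the total variance is at most $3nB^{3/2}m^{-1/4}$. By Bernstein's inequality, the pre-activation is within $\eta$ of its mean, except with probability $p$.

As long as none of these exceptions occurs, induction and $\|W_\ell\|\le1$ show that $\bar{\mathbf y}^\ell$ is within $\varepsilon/2+\ell\sqrt n\,\eta$ of the target's $\ell$-th layer. In particular $\|\bar{\mathbf y}^\ell\|\le2$. The outputs of the next layer are then at most $3\le m^{1/8}$, so the induction continues. We conclude that
$$\Pr\big(\mathcal E\text{ holds and }|g(\mathbf x)-f(\mathbf x)|>3\varepsilon/4\big)\le NLp.$$

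**All inputs.** On $\mathcal E$, every weight matrix of $g$ has norm at most $N$, so $g-f$ is $2N^L$-Lipschitz. The unit sphere has an $\varepsilon/(8N^L)$-net of size at most $(24N^L/\varepsilon)^n$. By a union bound and homogeneity, $g$ fails to $\varepsilon$-approximate $f$ with probability at most
$$2nNe^{-m^{1/4}/(2n)}+(24N^L/\varepsilon)^n\,NLp.$$
By our assumption on $m$, this is at most $\delta$. This proves Theorem 2. $\square$

## C Proof of Theorem 3

In this appendix, networks may have biases. Let $Q=[-4,4]^d$. We use the following form of the theorem of Kashin (1977). There is a universal $\kappa_0\in(0,1]$ such that every $\mathbb R^d$ has an orthonormal basis $\mathbf o_1,\dots,\mathbf o_d$ with
$$\sum_{i=1}^d\big(|a_i|+|\langle\mathbf a,\mathbf o_i\rangle|\big)\ge\kappa_0\sqrt d\,\|\mathbf a\|\qquad\text{for all }\mathbf a\in\mathbb R^d. \tag{7}$$

**Lemma 6** (Copies that avoid hyperplanes). *There is a universal $c_2\in(0,1]$ such that, for every $d$, there are a number $r>0$, points $\mathbf p_{\mathbf s}$ indexed by $\mathbf s\in\{0,1,2,3\}^d$, and a network $\phi:\mathbb R^d\to\mathbb R^d$ with the following properties.*

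*(a) $\phi$ has one hidden layer of $8d$ units, and its parameters have magnitude at most $2^{Cd}$.*

*(b) Each cube $Q_{\mathbf s}=\mathbf p_{\mathbf s}+rQ$ lies in $Q$, and $\phi(\mathbf p_{\mathbf s}+r\mathbf u)=\mathbf u$ for $\mathbf u\in Q$.*

*(c) Every hyperplane meets at most a fraction $2^{-c_2d}$ of the cubes.*

*Proof.* Put $\theta=\kappa_0^2/384$ and $r=\kappa_0\theta^d/(300d)$. With $\mathbf e_i$ the standard basis, define
$$\mathbf q_i(s)=s\,\mathbf e_i+\theta^i\big(\sigma(s-1)\,\mathbf e_i+\sigma(s-2)\,\mathbf o_i\big),\qquad\mathbf p_{\mathbf s}=\sum_{i=1}^d\mathbf q_i(s_i).$$
Every $\mathbf x\in Q_{\mathbf s}$ satisfies $|x_i-s_i|\le1/4$ for all $i$. On $Q_{\mathbf s}$, the function $\chi_j(x_i)=2\sigma(x_i-j+\frac34)-2\sigma(x_i-j+\frac14)$ therefore equals $\mathbf 1\{s_i\ge j\}$. So (a) and (b) hold for
$$\phi(\mathbf x)=\frac1r\Big(\sigma(\mathbf x)-\sigma(-\mathbf x)-\sum_{i=1}^d\sum_{j=1}^3\chi_j(x_i)\big(\mathbf q_i(j)-\mathbf q_i(j-1)\big)\Big).$$

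For (c), take a hyperplane $\langle\mathbf a,\mathbf x\rangle=b$ with $\|\mathbf a\|=1$. Let $k_i=\sqrt d\max\{|a_i|,|\langle\mathbf a,\mathbf o_i\rangle|\}$. Then $\sum_ik_i\ge\kappa_0d/2$ by (7), and $\sum_ik_i^2\le2d$. The terms below $\kappa_0/8$ contribute at most $\kappa_0d/8$ to the first sum, and so do the terms above $16/\kappa_0$. Hence the set
$$I=\{i:\ \kappa_0/8\le k_i\le16/\kappa_0\}$$
has at least $\kappa_0^2d/64$ elements. For $i\in I$, put $t_i=2$ if $|a_i|\ge|\langle\mathbf a,\mathbf o_i\rangle|$, and $t_i=4$ otherwise.

Draw $\mathbf s,\mathbf s'$ independently and uniformly. If the hyperplane meets both cubes, then $\langle\mathbf a,\mathbf p_{\mathbf s}+\mathbf p_{\mathbf s'}\rangle$ lies in a fixed interval of length $16r\sqrt d$. Let $I'=\{i\in I:s_i+s'_i=t_i\}$. Condition on $I'$ and on the pairs $(s_i,s_i')$ with $i\notin I'$.

For $i\in I'$, the pair is uniform on three possibilities, two of which have $s_i\ne s'_i$. Computing the second differences of $\mathbf q_i$ gives
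$$\langle\mathbf a,\mathbf p_{\mathbf s}+\mathbf p_{\mathbf s'}\rangle=\text{const}+\sum_{i\in I'}\Delta_i\,\mathbf 1\{s_i\ne s'_i\},\qquad|\Delta_i|=\theta^ik_i/\sqrt d.$$
For $i<j$ in $I$, the choice of $\theta$ ensures $|\Delta_j|\le3^{i-j}|\Delta_i|$. Distinct subsets therefore have sums at least $\kappa_0\theta^d/(16\sqrt d)>16r\sqrt d$ apart. At most one pattern of indicators lands in the interval, and its conditional probability is at most $(2/3)^{|I'|}$.

Each $i\in I$ belongs to $I'$ independently with probability $3/16$. The squared fraction of cubes met is thus at most $\mathbb E(2/3)^{|I'|}=(15/16)^{|I|}$, which proves (c). $\square$

Let $F_k(\mathbf u)$ be the ReLU of the first coordinate of the $k$-fold iterate $\phi^{\circ k}(\mathbf u)$. It is computed with $k+1$ hidden layers.

**Lemma 7** (Each copying step removes a layer). *Every network with $k$ hidden layers of width less than $2^{c_2d}$ differs from $F_k$ by at least $1$ somewhere on $Q$.*

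*Proof.* For $k=0$ the network is affine. Its second difference at the points $-4\mathbf e_1,\mathbf 0,4\mathbf e_1$ is $0$, while that of $F_0$ is $4$. So one of the three errors is at least $1$.

Let $k\ge1$. By Lemma 6(c), some cube $Q_{\mathbf s}$ avoids the breakpoint hyperplanes of all first-layer units of the network $g$. These units are affine on $Q_{\mathbf s}$. So on $Q$, the function $\mathbf u\mapsto g(\mathbf p_{\mathbf s}+r\mathbf u)$ is computed with $k-1$ hidden layers. Since $F_k(\mathbf p_{\mathbf s}+r\mathbf u)=F_{k-1}(\mathbf u)$, the claim follows by induction. $\square$

*Proof of Theorem 3.* Let $d=\lfloor(n-1)/8\rfloor$. Choose $c$ and $n_0$ so that $cn<c_2d$, and hence $N<2^{c_2d}\le2^d$. We use inputs $(x_0,\mathbf y)\in\mathbb R\times\mathbb R^{d+1}$, with all other coordinates zero.

**A direction transverse to all prunings.** For a uniformly random unit vector $\boldsymbol\omega\in\mathbb R^{d+1}$ and a fixed $\mathbf v\ne0$, we have $\Pr(|\langle\mathbf v,\boldsymbol\omega\rangle|<t\|\mathbf v\|)\le t\sqrt{d+1}$. The $\mathbf y$-parts of the rows of $A$ have at most $2^{2d+1}$ prunings in total. By a union bound and averaging, we can fix $\boldsymbol\omega$ so that, with probability at least $1-2^{-d}$ over $A$, all these prunings satisfy
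$$|\langle\mathbf v,\boldsymbol\omega\rangle|\ge2^{-5d}\|\mathbf v\|. \tag{8}$$
The same then holds for their real multiples.

**The target.** Let $\Pi\in\mathbb R^{d\times(d+1)}$ have orthonormal rows orthogonal to $\boldsymbol\omega$, and put $\rho=2^{-12d}$. The function $F_{L-2}(\Pi\mathbf y/\rho)$ is computed with depth $L$, width at most $8d$, and parameters of magnitude at most $2^{Cd}$.

Add to each hidden layer one unit that carries $\sigma(x_0)$. Replace each bias $b$ by a weight $2b$ on $x_0$, or on the unit that carries it. Finally, divide each weight matrix by $2^{C_4d}$, where $C_4$ is large enough to make all spectral norms at most $1$. This gives $f\in\mathcal F(n,L)$ with
$$f(\tfrac12,\mathbf y)=2^{-C_4dL}\,F_{L-2}(\Pi\mathbf y/\rho).$$

**Avoiding the first-layer breakpoints.** Assume (8), and let $g$ be any network allowed in the theorem. Consider the inputs
$$\mathbf x(t,\mathbf u)=\big(\tfrac12,\ t\boldsymbol\omega+\rho\,\Pi^\top\mathbf u\big),\qquad|t|\le\tfrac14,\quad\mathbf u\in Q.$$
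They lie in the unit ball, and $f(\mathbf x(t,\mathbf u))=2^{-C_4dL}F_{L-2}(\mathbf u)$ for every $t$.

A first-layer unit whose $\mathbf y$-weights vanish is constant on these inputs. Any other unit has one breakpoint in $t$ for each $\mathbf u$. By (8), as $\mathbf u$ ranges over $Q$, this breakpoint stays in an interval of length $8\rho\sqrt d\,2^{5d}$. These intervals have total length at most $8\sqrt d\,2^{-6d}<1/2$, so some $t\in[-\frac14,\frac14]$ avoids all of them.

For this $t$, the whole first layer is affine in $\mathbf u\in Q$. Thus $\mathbf u\mapsto2^{C_4dL}g(\mathbf x(t,\mathbf u))$ is computed on $Q$ with $L-2$ hidden layers of width $N$. By Lemma 7, $|g-f|\ge2^{-C_4dL}$ at some point of the unit ball. With $C=C_4$, this exceeds $\varepsilon=2^{-CnL}$. $\square$

## D Approximation with One Extra Layer

We prove Proposition 1 using the construction of Burkholz (2022). We need the following consequence of Lueker (1998); see also Pensia et al. (2020). Let $X_1,\dots,X_m$ be i.i.d., with a law that dominates a fixed positive multiple of the uniform law on $[-2,2]$. If $m\ge C\log(2/\eta)$, then with probability at least $1-\eta$, every number in $[-1,1]$ is within $\eta$ of a subset sum of those $X_j$ that lie in $[-2,2]$. This applies to a standard Gaussian, and to the product of a standard Gaussian with the positive part of an independent one.

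In the first hidden layer, use $2n$ blocks of $m$ units, indexed by a coordinate $l$ and a sign. A unit in block $(l,\pm)$ keeps only its weight $w$ on $x_l$, and keeps it only if $w$ has the given sign. Its output is then $|w|\sigma(\pm x_l)$.

Each later hidden layer holds $m$ copies of every neuron in the corresponding target layer. For each copy, and for the output unit, realize every incoming target weight within $\eta$ as a subset sum over the appropriate block. For the first target layer, use $x_l=\sigma(x_l)-\sigma(-x_l)$. There are at most $2n^2mL$ subset sum instances.

Suppose that all of them succeed. Let $E_\ell$ be the largest error of a copy of a neuron of target layer $\ell$, over the unit ball. All target activations have magnitude at most $1$, so
$$E_1\le n\eta,\qquad E_{\ell+1}\le n(\eta+2mE_\ell).$$
Hence $E_L\le\eta(3nm)^L$. Take $\eta=2e^{-m/C}$, and let $m$ be a large constant multiple of $L\log(2nL)+\log\frac1{\varepsilon\delta}$. Then $E_L\le\varepsilon$, and the failure probability is at most $2n^2mL\eta\le\delta$. The width used is $2nm$. $\square$
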